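# A Model-Free Universal AI That Can Be Overruled

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim and Lee (2026) proved that a model-free agent, AIQI, is asymptotically ε-optimal in general reinforcement learning. Their theorem needs a grain of truth, gives no rate, and applies to histories that the agent generates itself. We construct a model-free agent that is exactly asymptotically optimal even when an unknown, history-dependent policy overrules it. That policy may block all clearly bad actions, and may override the others with any probability bounded away from one. We assume only that a countable list of functions approximates the optimal Q-function, and we show that the constants in the condition on the overruling policy cannot be allowed to vanish. For a second agent, we bound the total $p$-th power optimality gap by a logarithm of the prior weight and determine exactly which exponents $p$ are attainable.

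## 1 Introduction

General reinforcement learning studies environments that may depend arbitrarily on the past. Its classical agents maintain environment models and satisfy two kinds of guarantee. Inq (Cohen et al., 2019) is *strongly asymptotically optimal*: it becomes optimal along its own trajectory. AIXI (Hutter, 2002, 2005) is *self-optimizing* whenever any policy is: it becomes optimal along the trajectory of another policy.

Kim and Lee (2026) obtained the first guarantee without a model, up to a fixed ε. They also showed that their agent, AIQI, fails the second, even under a policy whose action probabilities are bounded away from zero. Their guarantee therefore does not extend to agents that are interrupted, shielded from bad actions, or trained on demonstrations.

We present Universal **AI** with **Q**-**A**rbitration (AIQA), which is exactly asymptotically optimal on-policy and in all three of these settings, under one coverage condition. It has no parameters to tune and needs no self-reference. It does not know the policy that generates its data, and that policy need never take a clearly bad action. We also prove that the coverage condition is necessary, and give finite-time bounds with sharp exponents for a variant.

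## 2 Background

### 2.1 General Reinforcement Learning

Actions $a\in\mathcal A$ and percepts $e=(o,r)$ range over finite sets, with rewards $r\in[0,1]$. The set $\mathcal A$ is ordered to break ties. Write $h_{<t}=a_1e_1\dots a_{t-1}e_{t-1}$ for a history and $\mathcal H$ for the set of histories. A policy $\pi(a\mid h)$ and an environment $\nu(e\mid ha)$ induce a measure $\nu^\pi$ on infinite histories.

Fix $\gamma\in(0,1)$. The value $V^\pi_\nu(h_{<t})$ is the expectation of $(1-\gamma)\sum_{l\ge0}\gamma^lr_{t+l}$ when $\pi$ acts from $h_{<t}$ onward. We usually drop the subscript $\nu$. The optimal values satisfy
$$Q^*(h,a)=\sum_e\nu(e\mid ha)\big[(1-\gamma)r+\gamma V^*(hae)\big],\qquad V^*(h)=\max_aQ^*(h,a).$$
The *action gap* and the *optimality gap* are
$$g(h,a):=V^*(h)-Q^*(h,a),\qquad \delta^\pi(h):=V^*(h)-V^\pi(h).$$
An action is *$c$-optimal* at $h$ if $g(h,a)\le c$.

Actions are executed by a *historic policy* $\beta$, which may depend on both $\nu$ and the agent. The history records the executed actions.

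**Definition 2.1 (Permissive historic policy).** Let $c\in(0,1]$. We call $\beta$ *$c$-permissive* for $\pi$ at $h$ if
$$\beta(a\mid h)\ge c\,\pi(a\mid h)\quad\text{for every $c$-optimal action }a.$$
Let $E_c$ be the event that this holds at $h_{<t}$ for all but finitely many $t$.

The definition covers the following cases.

- *On-policy learning:* $\beta=\pi$.
- *Interruptions:* at each step an arbitrary policy takes over with any history-dependent probability up to $1-c$.
- *Vetoes:* any action with gap above $c$ may be blocked and replaced, as often as desired.
- *Demonstrations:* $\beta$ ignores the agent and gives each $c$-optimal action probability at least $c$. Other actions may have probability zero.

### 2.2 AIQI

AIQI is ε-greedy with respect to a Bayesian prediction of its own returns. The *grain of truth* condition requires its hypothesis class to contain the return distribution that AIQI itself induces. Under this condition, Theorem 4.6 of Kim and Lee (2026) states that, for each $\varepsilon>0$, a suitably tuned AIQI policy $\pi$ satisfies
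$$\limsup_{t\to\infty}\delta^\pi(h_{<t})\le\varepsilon\qquad\nu^\pi\text{-a.s.}\tag{1}$$
They meet the condition by taking the environment and the predictors to be estimable with a reflective oracle.

## 3 Universal AI with Q-Arbitration

AIQA is given a countable list of functions $q_i:\mathcal H\times\mathcal A\to[0,1]$.

**Definition 3.1 (Approximation error).** $d(\nu):=\inf_i\|q_i-Q^*_\nu\|_\infty$.

The condition $d(\nu)=0$ replaces the grain of truth, and it does not refer to the agent. It holds throughout any countable class of environments if we list their optimal Q-functions.

It also holds for all environments estimable with a given oracle, or with none, if we list all functions estimable in the same sense. Indeed, $Q^*$ is a uniform limit of finite-horizon optimal values with rational discount and rewards, and these are finite expressions in $\nu$. In particular, it holds in Kim and Lee's reflective-oracle setting.

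Enumerate all triples $(i,\theta,n)$ with $\theta\in\mathbb Q\cap(0,1]$ and $n\in\mathbb Z_+$. The $j$-th triple is *adviser* $j$, with hypothesis $q^j$, tolerance $\theta_j$ and patience $n_j$. Put $\alpha_j:=(1-\gamma)\theta_j/2$. Write $q^j_t(a):=q^j(h_{<t},a)$, with maximum $v^j_t$ and first maximizer $a^j_t$. The adviser's temporal-difference (TD) error is
$$\Delta^j_t:=(1-\gamma)r_t+\gamma v^j_{t+1}-q^j_t(a_t).$$
Every adviser is *active* until it is dismissed.

For each ordered pair $j\ne k$, suppressing the pair from the notation, let
$$\theta:=\theta_j+\theta_k,\qquad\alpha:=\alpha_j+\alpha_k,\qquad\tau:=2^{-j-k}/n_j,$$
and let $p$ be the least integer $p\ge2$ with $\gamma^p\le\tau/8$. We measure disagreement at $j$'s preferred action and at the executed action:
$$y_t:=\big(v^j_t-q^k_t(a^j_t)-\theta\big)_+,\qquad x_t:=\big(q^j_t(a_t)-q^k_t(a_t)-\theta+\alpha\big)_+.$$
We say that $j$ *challenges* $k$ at time $t$ if both are active and $y_t>0$. Set $z_t:=(y_t+\alpha)^p$ in that case and $z_t:=0$ otherwise. All of $x_t,y_t,z_t$ lie in $[0,1]$.

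**Definition 3.2 (Dismissal).** With $\lambda_t:=x_t^{p-1}/p$, let
$$\begin{aligned}
\mathrm{Ov}^{jk}_T&:=\sum_{t\le T}\big[-\lambda_t(\Delta^j_t+\alpha_j)-\lambda_t^2/8\big],\\
\mathrm{Un}^{jk}_T&:=\sum_{t\le T}\big[\lambda_t(\Delta^k_t-\alpha_k)-\lambda_t^2/8\big],\\
\mathrm{Bl}^{jk}_T&:=\sum_{t\le T}z_t\big(\tau/2-\mathbb 1[a_t=a^j_t]\big).
\end{aligned}$$
Adviser $j$ is dismissed permanently after step $T$ if, for some $k\neq j$, one of $\mathrm{Ov}^{jk}_T$, $\mathrm{Un}^{kj}_T$, $\mathrm{Bl}^{jk}_T$ exceeds $n_j+k$.

These three grounds for dismissal are that $j$ overestimates, that it underestimates, and that its preferred action is being blocked. The last is needed because a vetoed action produces no TD error.

Adviser $k$ *approves* action $a$ at time $t$ if $v^k_t-q^k_t(a)\le4\theta_k$.

**Definition 3.3 (AIQA).** Take the largest $\ell\le t$ such that some action is approved by all active advisers among $1,\dots,\ell$. Let $\hat a_t$ be the first such action. Let $\mathcal C_t$ be the set of pairs $(j,k)$ such that $j$ challenges $k$ at time $t$, and put $\rho_t:=\sum_{(j,k)\in\mathcal C_t}2^{-j-k}\le1$. The AIQA policy is
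$$\hat\pi(a\mid h_{<t}):=(1-\rho_t)\,\mathbb 1[a=\hat a_t]+\sum_{(j,k)\in\mathcal C_t}2^{-j-k}\,\mathbb 1[a=a^j_t].$$

The right side is a function of $h_{<t}$, whichever policy produced that history. AIQA evaluates its hypotheses only along the observed history and never predicts a percept.

## 4 Results

This section establishes the following.

- AIQA is asymptotically optimal under every permissive historic policy (Theorem 4.5).
- In particular, it satisfies (1) with $\varepsilon=0$ (Corollary 4.6).
- No agent can tolerate coverage that vanishes over time (Theorem 4.7).

Appendix A lists the notation and Appendix B contains the deferred proofs.

### 4.1 Resolution of Challenges

The first lemma assumes nothing about the environment or the historic policy.

**Lemma 4.1 (Finitely many challenges).** On every infinite history, $j$ challenges $k$ at most
$$1+\frac{4(p^2+1)(n_j+n_k+j+k)}{\tau\alpha^p}$$
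times.

Intuitively, two advisers can disagree without different TD errors only if they disagree $1/\gamma$ times as much at the next step. In $p$-th powers, the disagreement grows by $\gamma^{-p}$. This outweighs the factor $\tau$ lost because the challenger's action is only sometimes executed.

### 4.2 One-Step Optimality

Once challenges among finitely many advisers stop, those advisers approve a common action.

**Lemma 4.2 (Consensus).** On every infinite history, $\rho_t\to0$. Moreover, each adviser that is never dismissed approves $\hat a_t$ for all but finitely many $t$.

It remains to keep an accurate adviser active. Let $E_{c,t_0}$ be the event that $\beta$ is $c$-permissive for $\hat\pi$ at $h_{<t}$ for all $t>t_0$.

**Lemma 4.3 (Survival of accurate advisers).** Suppose $\|q^j-Q^*\|_\infty\le\alpha_j/2$, $\alpha_j\le c$ and $n_j\ge1/c$. Then, for every $\beta$,
$$\nu^\beta\big(E_{c,t_0}\cap\{j\text{ is dismissed}\}\big)\le2e^{t_0-n_j}.$$

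### 4.3 Asymptotic Optimality

The value $V^{\hat\pi}(h_{<t})$ depends on continuations that $\beta$ might not produce. The next lemma accounts for them.

**Lemma 4.4 (From actions to values).** Let $0<\varepsilon\le c$, and let $f(h)$ be the probability that $\hat\pi$ chooses an action that is not $\varepsilon$-optimal at $h$. If $f(h_{<t})\to0$ $\nu^\beta$-a.s. on $E_c$, then $\limsup_t\delta^{\hat\pi}(h_{<t})\le\varepsilon/(1-\gamma)$ $\nu^\beta$-a.s. on $E_c$.

**Theorem 4.5 (AIQA is asymptotically optimal when overruled).** Let $d(\nu)=0$. For every historic policy $\beta$ and every $c\in(0,1]$,
$$V^*_\nu(h_{<t})-V^{\hat\pi}_\nu(h_{<t})\longrightarrow0\qquad\nu^\beta\text{-a.s. on }E_c.$$
More generally, if $d(\nu)<(1-\gamma)c/20$, the limit superior is at most $20\,d(\nu)/(1-\gamma)^2$, $\nu^\beta$-a.s. on $E_c$.

*Proof.* Choose a rational $\theta$ with $4d(\nu)/(1-\gamma)<\theta\le c/5$, and put $\alpha=(1-\gamma)\theta/2$. Since $\alpha/2>d(\nu)$, some $q_i$ is within $\alpha/2$ of $Q^*$.

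Lemma 4.3 applies to every adviser $(i,\theta,n)$ with $n\ge1/c$. The probability that $E_{c,t_0}$ occurs and all these advisers are dismissed is therefore at most $\inf_n2e^{t_0-n}=0$. Since $E_c=\bigcup_{t_0}E_{c,t_0}$, almost surely on $E_c$ one of them is never dismissed.

An action approved by that adviser has gap at most $4\theta+\alpha\le5\theta\le c$. By Lemma 4.2, the hypothesis of Lemma 4.4 holds with $\varepsilon=5\theta$. Hence $\limsup_t\delta^{\hat\pi}(h_{<t})\le5\theta/(1-\gamma)$ almost surely on $E_c$. Finally, let $\theta$ decrease to $4d(\nu)/(1-\gamma)$ along a sequence of rationals. ∎

**Corollary 4.6 (On-policy and off-policy optimality).** If $d(\nu)=0$, then $\delta^{\hat\pi}(h_{<t})\to0$ holds $\nu^{\hat\pi}$-a.s. It also holds $\nu^\beta$-a.s. for every $\beta$ that, for some $c>0$, always gives each $c$-optimal action probability at least $c$.

*Proof.* In both cases $E_c$ is certain, with $c=1$ in the first. ∎

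The second case includes the historic policy in the proof of Kim and Lee's Theorem 4.10, under which AIQI fails.

### 4.4 Necessity of Coverage

One might hope to let the probability of good actions decay, or to cover only the exactly optimal actions. Neither is possible.

Take $\mathcal A=\{0,1\}$, two observations, and rewards in $\{0,1\}$. Given nonincreasing functions $F_t:[0,1]\to[0,1/2]$, call $\beta$ *$F$-covering* in $\nu$ if $\beta(a\mid h_{<t})\ge F_t(g(h_{<t},a))$ for all $h_{<t}$ and $a$.

**Theorem 4.7 (Exact coverage requirement).** The following are equivalent.

(a) For every list there is a policy $\pi$ such that $\delta^\pi(h_{<t})\to0$ $\nu^\beta$-a.s. whenever $Q^*_\nu$ is in the list and $\beta$ is $F$-covering in $\nu$.

(b) $\liminf_tF_t(c)>0$ for some $c>0$.

If (b) holds, AIQA witnesses (a). Otherwise (a) fails for a list of four functions.

An $F$-covering policy also satisfies $\beta\ge F_t(g)\,\pi$ for every $\pi$. Thus neither occurrence of $c$ in Definition 2.1 can be replaced, in general, by a sequence tending to zero.

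## 5 Finite-Time Bounds

When the coverage level is known, a second agent, Universal AI with **Q**-**B**etting (AIQB), satisfies an analogue of the total error bound of Solomonoff (1978). Proofs are in Appendix C.

Fix a prior $w_i>0$ with $\sum_iw_i=1$, a real $p\ge2$, and $\tau\in(\gamma^p,1]$. Put $\sigma:=(\tau+\gamma^p)/2$. Choose $\eta>0$ so small that $\eta\le(\tau-\sigma)/2$, $\eta|\mathcal A|\le\sigma/2$, and
$$\gamma^p\kappa<1-p\eta,\qquad\text{where }\kappa:=\max\Big\{\frac{(1-\eta)^{1-p}}{\tau},\frac1{\sigma-\eta|\mathcal A|}\Big\}.\tag{2}$$
This is possible because $\gamma^p<\sigma<\tau$. Write $q_{i,t}(a):=q_i(h_{<t},a)$, with first maximizer $a_{i,t}$, and let $\psi(x):=\operatorname{sgn}(x)|x|^{p-1}$.

**Definition 5.1 (AIQB).** Start with weights $K_{i,1}=K_{i,2}=w_i$ and $L_{i,1}=S_{i,1}=w_i/2$. At time $t$, compute
$$\hat Q_t(a):=\arg\min_{x\in\mathbb R}\sum_iK_{i,t}|q_{i,t}(a)-x|^p,\qquad m_{i,t}(a):=\big(\hat Q_t(a)-q_{i,t}(a)\big)_+^p,$$
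$$s_t(a):=\frac{\sum_{i:a_{i,t}=a}L_{i,t}}{\sum_{i:a_{i,t}=a}L_{i,t}+\sum_iS_{i,t}m_{i,t}(a)},\qquad\hat V_t:=\max_as_t(a)\hat Q_t(a),$$
with $0/0:=0$. The policy $\pi_B$ chooses the first maximizer $\hat a_t$ of $s_t\hat Q_t$.

After the executed step, put $\Delta_t:=(1-\gamma)r_t+\gamma\hat V_{t+1}-\hat Q_t(a_t)$ and $I_t(a):=\mathbb 1[a_t=a]-\sigma$. The updates are
$$\begin{aligned}
L_{i,t+1}&:=L_{i,t}\big(1+\eta\,(1-s_t(a_{i,t}))\,I_t(a_{i,t})\big),\\
S_{i,t+1}&:=S_{i,t}\big(1-\eta\textstyle\sum_as_t(a)m_{i,t}(a)I_t(a)\big),\\
K_{i,t+2}&:=K_{i,t}\big(1+\eta\,\psi(q_{i,t}(a_t)-\hat Q_t(a_t))\,\Delta_t\big).
\end{aligned}$$

Updating $K$ two steps ahead avoids circularity, since $\Delta_t$ uses $\hat V_{t+1}$. The score $s_t$ lowers the value of actions that are both doubted and rarely executed.

**Theorem 5.2 (Total error bound).** Let $Q^*_\nu=q_i$ and $\Lambda:=1+\ln(1/w_i)$. Suppose $\beta$ always gives the first optimal action probability at least $\tau$. Then
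$$\sum_{t=1}^\infty\mathbb E^\beta_\nu\big[g(h_{<t},\hat a_t)^p\big]\le C\Lambda.$$
If $\beta$ always gives every $c$-optimal action probability at least $\tau$, where $c\in(0,1]$, then also
$$\sum_{t=1}^\infty\mathbb E^\beta_\nu\big[\delta^{\pi_B}(h_{<t})^p\big]\le Cc^{-p}\Lambda.$$
The constant $C$ depends only on $\gamma,p,\tau,\eta,|\mathcal A|$.

This yields a quantitative form of (1) that survives overruling.

**Corollary 5.3 (Mistake bound).** For all $\varepsilon,c\in(0,1]$ there is a model-free policy $\pi$ with the following property. If $Q^*_\nu=q_i$ and $\beta$ is $c$-permissive for $\pi$ at every history, then
$$\mathbb E^\beta_\nu\big|\{t:\delta^\pi(h_{<t})>\varepsilon\}\big|\le C(\varepsilon,c,\gamma,|\mathcal A|)\,\big(1+\ln(1/w_i)\big).$$

The conditions $p\ge2$ and $\gamma^p<\tau$ cannot be relaxed, even for a model-based agent that knows $\beta$.

**Theorem 5.4 (Sharpness).** Let $\mathcal A=\{0,1\}$, $0<\tau\le1/2$ and $p>0$. Suppose $p<2$ or $\gamma^p\ge\tau$. There are two environments and a policy $\beta$, with all action probabilities at least $\tau$, such that every policy $\pi$ has $\sum_t\mathbb E^\beta_\nu[\delta^\pi(h_{<t})^p]=\infty$ in one of them. For $p\ge1$, no bound on this sum can grow more slowly than $\ln(1/w_i)$.

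## 6 Related Work

Kim and Lee (2026) is the closest work. Lemma 4.4 adapts their chain of one-step inequalities, and the interleaved weights of AIQB follow their periodic treatment of delayed feedback.

Inq (Cohen et al., 2019) achieves exact strong asymptotic optimality on-policy, using a class of models. We borrow its idea of vanishing exploration that is re-randomized at every step. Hutter (2002) treats arbitrary historic policies with a Bayesian mixture of models, but that deterministic agent is not strongly asymptotically optimal in general (Lattimore and Hutter, 2011). Orseau and Armstrong (2016) study interruptions of a model-based agent in deterministic computable environments. Their guarantee is on average over time, and their interruption probability may tend to one.

Pairwise tournaments between Q-functions appear in BVFT (Xie and Jiang, 2021), for MDPs with independent, exploratory data. Jiang et al. (2017) eliminate value functions by their Bellman errors, and Lattimore et al. (2013) explore where models disagree. Error propagation in $L^p$ was studied by Munos (2007). Jia et al. (2024) and Liu et al. (2026) prove offline lower bounds in MDPs with realizable value functions, the latter under partial coverage.

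AIQB uses defensive forecasting (Vovk et al., 2005), in a market form close to logical induction (Garrabrant et al., 2016). Its multiplicative update is that of Cesa-Bianchi et al. (2007). Multiplying action values by a coverage filter follows Liu et al. (2020).

## 7 Discussion

### 7.1 Proof Technique

Importance weighting is unavailable because $\beta$ is unknown and may be zero on some actions. We replace it with two devices. High powers of a disagreement let the discount overcome any fixed loss of coverage. The blocking statistic lets the agent reject claims that it is never allowed to test. Together they make Lemmas 4.1 and 4.2 hold on every history.

### 7.2 Limitations

We treat geometric discounting only. For arbitrary predictor classes, we do not claim that a grain of truth implies $d(\nu)=0$. The logarithmic bound is proved for AIQB, which needs a lower bound on coverage and exact realizability. We do not claim that either agent is computable.

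## 8 Conclusion

A model-free agent can be exactly asymptotically optimal without controlling its own data. It suffices that the near-optimal actions it proposes are executed with probability bounded away from zero. When coverage is known, the total error is logarithmic in the prior weight, with the same attainable exponents as for model-based agents. Obtaining that bound without knowing the coverage is a natural next step.

## A Notation

| Symbol | Meaning |
|---|---|
| $\beta,\ \hat\pi,\ \pi_B$ | historic policy, AIQA, AIQB |
| $g,\ \delta^\pi$ | action gap, optimality gap |
| $E_c$ | event that $\beta$ is eventually $c$-permissive |
| $d(\nu)$ | distance from $Q^*_\nu$ to the list |
| $q^j,\ \theta_j,\ n_j$ | hypothesis, tolerance and patience of adviser $j$ |
| $\rho_t$ | exploration probability of AIQA |

## B Proofs

We use the following standard facts.

- *Young's inequality.* For $x,y\ge0$ and $p>1$, $x^{p-1}(x-y)\ge(x^p-y^p)/p$.
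- *Hoeffding's lemma.* If $X$ lies in an interval of length 1, then $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2/8}$ for all real $\lambda$.
- *Ville's inequality.* A nonnegative supermartingale starting at 1 ever exceeds $e^b$ with probability at most $e^{-b}$.
- *Lévy's Borel–Cantelli lemma.* For a filtration $(\mathcal F_n)$ and events $G_n\in\mathcal F_n$, almost surely, infinitely many $G_n$ occur if and only if $\sum_n\mathbb P(G_n\mid\mathcal F_{n-1})=\infty$.
- *Kakutani's theorem.* Independent bits with means $p_n\in(0,1)$ and $\sum_n(p_n-1/2)^2<\infty$ have the same null sets as fair bits.

**Proof of Lemma 4.1.** By definition,
$$\Delta^k_t-\Delta^j_t=q^j_t(a_t)-q^k_t(a_t)-\gamma(v^j_{t+1}-v^k_{t+1}),$$
and $v^j_{t+1}-v^k_{t+1}\le y_{t+1}+\theta$. Since $2\alpha=(1-\gamma)\theta$, whenever $x_t>0$ we have
$$\Delta^k_t-\Delta^j_t-\alpha\ge x_t+\theta-2\alpha-\gamma(y_{t+1}+\theta)=x_t-\gamma y_{t+1}.$$
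Multiply by $\lambda_t$, which vanishes when $x_t=0$. Young's inequality and $\lambda_t^2\le x_t^p/p^2$ give
$$p^2\big(\mathrm{Ov}^{jk}_T+\mathrm{Un}^{jk}_T\big)\ge\sum_{t\le T}\Big(\tfrac34x_t^p-\gamma^py_{t+1}^p\Big).\tag{3}$$

Suppose $j$ challenges $k$ at time $T+1$. Put $M=n_j+n_k+j+k$, $X=\sum_{t\le T}x_t^p$ and $Z=\sum_{t\le T}z_t$. Neither adviser has been dismissed, so
$$\mathrm{Ov}^{jk}_T+\mathrm{Un}^{jk}_T\le M,\qquad\mathrm{Bl}^{jk}_T\le M,\qquad y_t^p\le z_t\ \text{ for }t\le T+1.$$
Also $z_t\mathbb 1[a_t=a^j_t]\le x_t^p$, because $x_t=y_t+\alpha$ when $y_t>0$ and $a_t=a^j_t$. With (3), these facts give
$$\tfrac34X\le p^2M+\tfrac\tau8(Z+1),\qquad\tfrac\tau2Z\le M+X.$$
Eliminating $X$ yields $\tau Z/4\le(p^2+1)M$. Each challenge before time $T+1$ contributes at least $\alpha^p$ to $Z$, which proves the bound. ∎

**Proof of Lemma 4.2.** Fix $\ell$. By Lemma 4.1, for all but finitely many $t$ we have $t\ge\ell$ and no challenge among advisers $1,\dots,\ell$. At such a time, $\rho_t\le2^{1-\ell}$.

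If any of these advisers is active, let $j$ be an active one of least tolerance. For every other active $k\le\ell$,
$$v^k_t-q^k_t(a^j_t)\le\big[v^k_t-q^j_t(a^k_t)\big]+\big[v^j_t-q^k_t(a^j_t)\big]\le2(\theta_j+\theta_k)\le4\theta_k.$$
Thus all active advisers up to $\ell$ approve $a^j_t$. By Definition 3.3, they all approve $\hat a_t$. Both claims follow since $\ell$ is arbitrary. ∎

**Proof of Lemma 4.3.** The Bellman equation for $Q^*$ gives
$$\big|\mathbb E[\Delta^j_t\mid h_{<t}a_t]\big|\le(1+\gamma)\alpha_j/2\le\alpha_j.$$
Given $h_{<t}a_t$, each $\lambda_t$ is fixed and $\Delta^j_t$ lies in an interval of length 1. By Hoeffding's lemma, $\exp\mathrm{Ov}^{jk}_T$ and $\exp\mathrm{Un}^{kj}_T$ are supermartingales.

The action $a^j_t$ is $\alpha_j$-optimal, hence $c$-optimal. So if $j$ challenges $k$ and $\beta$ is $c$-permissive at $h_{<t}$, then $\beta(a^j_t\mid h_{<t})\ge c\,2^{-j-k}\ge\tau$. Since $1-e^{-z}\ge z/2$ on $[0,1]$, at every permissive history
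$$\mathbb E\big[e^{-z_t\mathbb 1[a_t=a^j_t]}\mid h_{<t}\big]\le1-\tau z_t/2\le e^{-\tau z_t/2}.$$
Let $B_T$ be the sum defining $\mathrm{Bl}^{jk}_T$, restricted to permissive times. Then $\exp B_T$ is a supermartingale, and $\mathrm{Bl}^{jk}_T\le B_T+t_0$ on $E_{c,t_0}$.

Ville's inequality and a union bound now bound the probability in question by $3\sum_{k\ge1}e^{t_0-n_j-k}\le2e^{t_0-n_j}$. ∎

**Proof of Lemma 4.4.** For $\phi:\mathcal H\to[0,1]$, define
$$(P\phi)(h):=\sum_{a:\,g(h,a)\le\varepsilon}\hat\pi(a\mid h)\sum_e\nu(e\mid ha)\,\phi(hae).$$
Splitting according to whether the first action is $\varepsilon$-optimal gives $\delta^{\hat\pi}\le\varepsilon+f+\gamma P\delta^{\hat\pi}$. Iterating,
$$\delta^{\hat\pi}\le\frac\varepsilon{1-\gamma}+\sum_{l\ge0}\gamma^lP^lf.\tag{4}$$

We claim that if $\phi(h_{<t})\to0$ a.s. on $E_c$, then the same holds for $P\phi$. Fix $\zeta>0$. Almost surely on $E_c$, only finitely many of the events $\{\phi(h_{<t+1})>\zeta\}$ occur. By Lévy's lemma, their conditional $\nu^\beta$-probabilities given $h_{<t}$ tend to zero there. Taking $\zeta=1,1/2,1/3,\dots$ shows that $\mathbb E^\beta_\nu[\phi(h_{<t+1})\mid h_{<t}]\to0$ a.s. on $E_c$. At permissive histories, $(P\phi)(h_{<t})$ is at most $1/c$ times this expectation. The claim follows.

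By induction, $(P^lf)(h_{<t})\to0$ a.s. on $E_c$ for every $l$. Dominated convergence in (4) completes the proof. ∎

**Proof of Theorem 4.7.** Under (b), there is $c'\in(0,c]$ with $F_t(c')\ge c'$ for all large $t$. Then $E_{c'}$ is certain and Theorem 4.5 applies.

Suppose (b) fails. Put $\epsilon_n=2^{-n-1}$. Choose times $t_n$ with $t_{n+1}\ge t_n+2$ and $F_{t_n}((1-\gamma)\epsilon_n)\le\epsilon_n$.

*Environments.* They are indexed by bits $b,u$ and a sequence $\omega\in\{0,1\}^{\mathbb Z_+}$.

- At time $t_n$, action $b$ pays 1, and action $1-b$ pays 1 with probability $1-\epsilon_n$.
- The observation is $\star$ exactly when $t=t_n$, $a_t=1-b$ and $\omega_n=1$.
- At time $t_n+1$, if the last observation was $\star$, the reward is $\mathbb 1[a_t=u]$.
- All other rewards are 1.

Then $V^*\equiv1$. The only nonzero action gaps are $(1-\gamma)\epsilon_n$ for action $1-b$ at time $t_n$, and $1-\gamma$ for action $1-u$ at time $t_n+1$ after $\star$. So $Q^*$ depends only on $(b,u)$, which gives four functions.

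*Historic policy.* Let $\beta$ be uniform, except that it plays $1-b$ with probability $\epsilon_n$ at each time $t_n$ with $\omega_n=1$. It is $F$-covering.

*Hiding the optimal action.* Draw the $\omega_n$ independently with means $\mu_n=1/(n+1)$. Let $\mathbb P_{b,u}$ be the joint law of $\omega$ and the history. Call a history *quiet* if all its rewards are 1 and it contains no $\star$. Quiet histories correspond to action sequences.

The steps $t_n$ are independent. Step $t_n$ is quiet with action $b$ with probability $(1-\mu_n)/2+\mu_n(1-\epsilon_n)$. It is quiet with action $1-b$ with probability $(1-\mu_n)(1-\epsilon_n)/2$. These sum to at least $1-\epsilon_n$, so the infinite history is quiet with positive probability.

Conditional on quietness, the actions are independent. Their means lie in $(0,1)$ and equal $1/2+O(1/n)$ at $t_n$ and $1/2$ elsewhere. By Kakutani's theorem, every set of quiet histories with positive fair-coin measure has positive probability under each $\mathbb P_{b,u}$.

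*Failure.* Given any policy $\pi$, put
$$R^{b,u}_n:=\pi(1-b\mid h_{<t_n})\cdot\pi\big(1-u\mid h_{<t_n},\,1-b,\,(\star,1)\big).$$
These four numbers sum to 1. Hence on every history, some $(b,u)$ satisfies $\sum_n\mu_n\mathbb 1[R^{b,u}_n\ge1/4]=\infty$. Fix $(b,u)$ for which this holds on a set of quiet histories of positive fair-coin measure. It then holds with positive $\mathbb P_{b,u}$-probability.

The bit $\omega_n$ is independent of $(h_{<t_n},\omega_{<n})$. By Lévy's lemma, with positive probability there are infinitely many $n$ with $\omega_n=1$ and $R^{b,u}_n\ge1/4$. For each such $n$,
$$\delta^\pi(h_{<t_n})\ge(1-\gamma)\gamma(1-\epsilon_n)R^{b,u}_n\ge(1-\gamma)\gamma/8.$$
By Fubini's theorem, this happens infinitely often with positive probability for some fixed $\omega$. So (a) fails. ∎

## C Proofs of the Finite-Time Bounds

**Proof of Theorem 5.2.**

*Conservation of weight.* We check by induction that all weights are positive, with $\sum_iK_{i,t}=1$ and $\sum_i(L_{i,t}+S_{i,t})=1$.

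The function minimized by $\hat Q_t(a)$ is strictly convex and differentiable. Its minimizer lies in $[0,1]$ and satisfies $\sum_iK_{i,t}\psi(q_{i,t}(a)-\hat Q_t(a))=0$. So the total of $K$ is conserved. The total of $L$ and $S$ changes by
$$\eta\sum_aI_t(a)\Big[(1-s_t(a))\sum_{i:a_{i,t}=a}L_{i,t}-s_t(a)\sum_iS_{i,t}m_{i,t}(a)\Big]=0.$$
Every update factor has the form $1+z$ with $|z|\le\eta|\mathcal A|\le1/2$, so positivity is preserved.

In particular, every weight is at most 1. For the index $i$ with $q_i=Q^*$, the logarithms of the update factors up to any time $T$ therefore sum to at most $\Lambda$ for each of $L$ and $S$. They sum to at most $2\Lambda$ for $K$, counting both parities. We combine these bounds with $\ln(1+z)\ge z-z^2$, valid for $|z|\le1/2$.

Write $\langle X\rangle:=\mathbb E^\beta_\nu\sum_{t\le T}X_t$ and $a^*_t:=a_{i,t}$. Let $C$ denote constants of the stated kind. Define
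$$u_t:=1-s_t(a^*_t),\qquad Y_t:=\sum_as_t(a)m_{i,t}(a),$$
$$W_t:=Q^*(h_{<t},a_t)-\hat Q_t(a_t),\qquad D_t:=V^*(h_{<t})-\hat V_t.$$

*The weight $L$.* Since $\mathbb E[I_t(a^*_t)\mid h_{<t}]\ge\tau-\sigma\ge2\eta$ and $u_t^2I_t(a^*_t)^2\le u_t$,
$$\langle u\rangle\le\Lambda/\eta^2.\tag{5}$$

*The weight $S$.* Here $z=\eta\big(\sigma Y_t-s_t(a_t)m_{i,t}(a_t)\big)$, so $z^2\le\eta^2Y_t^2\le\eta^2|\mathcal A|Y_t$. As $m_{i,t}(a_t)=(-W_t)_+^p$,
$$(\sigma-\eta|\mathcal A|)\langle Y\rangle\le\langle(-W)_+^p\rangle+\Lambda/\eta.\tag{6}$$

*The weight $K$.* The Bellman equation gives $\mathbb E[\Delta_t\mid h_{<t}a_t]=\mathbb E[W_t-\gamma D_{t+1}\mid h_{<t}a_t]$. By Young's inequality,
$$\psi(W_t)(W_t-\gamma D_{t+1})\ge\big(|W_t|^p-\gamma^p|D_{t+1}|^p\big)/p.$$
Also $\psi(W_t)^2\Delta_t^2\le|W_t|^p$ because $p\ge2$. Therefore
$$(1-p\eta)\langle|W|^p\rangle\le\gamma^p\langle|D|^p\rangle+1+2p\Lambda/\eta.\tag{7}$$

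*Combining the bounds.* For $s,Q,q\in[0,1]$ we have $sQ-q\le s(Q-q)$. Hence
$$(-D_t)_+^p\le\big(\hat V_t-Q^*(h_{<t},\hat a_t)\big)_+^p\le Y_t.\tag{8}$$
In the other direction, $\hat V_t\ge\hat Q_t(a^*_t)-u_t$. Convexity then gives
$$(D_t)_+^p\le(1-\eta)^{1-p}\big(Q^*(h_{<t},a^*_t)-\hat Q_t(a^*_t)\big)_+^p+\eta^{1-p}u_t.$$
Since $\beta(a^*_t\mid h_{<t})\ge\tau$, the $p$-th power on the right is at most $\tau^{-1}\mathbb E[(W_t)_+^p\mid h_{<t}]$. Together with (5), (6) and (8), this shows
$$\langle|D|^p\rangle\le\kappa\langle|W|^p\rangle+C\Lambda.$$
Substituting into (7) and using (2) gives $\langle|W|^p\rangle\le C\Lambda$. Hence $\langle|D|^p\rangle+\langle Y\rangle\le C\Lambda$. By (8), $g(h_{<t},\hat a_t)\le|D_t|+Y_t^{1/p}$. Letting $T\to\infty$ proves the first claim.

*Values.* Let $\hat a(h)$ be the action of $\pi_B$ and $G(h):=g(h,\hat a(h))$. For $\phi\ge0$ define
$$(P\phi)(h):=\mathbb 1[G(h)\le c]\sum_e\nu(e\mid h\hat a(h))\,\phi(h\hat a(h)e),\qquad\|\phi\|^p:=\sum_t\mathbb E^\beta_\nu\big[\phi(h_{<t})^p\big].$$
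We have $\delta^{\pi_B}\le G/c+\gamma P\delta^{\pi_B}$. This follows from the Bellman equation when $G\le c$, and from $\delta^{\pi_B}\le1$ otherwise. Iterating gives $\delta^{\pi_B}\le c^{-1}\sum_l\gamma^lP^lG$.

By Jensen's inequality and coverage, $(P\phi)(h_{<t})^p\le\tau^{-1}\mathbb E^\beta_\nu[\phi(h_{<t+1})^p\mid h_{<t}]$. Thus $\|P\phi\|\le\tau^{-1/p}\|\phi\|$. Minkowski's inequality now gives
$$\|\delta^{\pi_B}\|\le\frac{\|G\|}{c\,(1-\gamma\tau^{-1/p})}.\qquad∎$$

**Proof of Corollary 5.3.** Put $\epsilon=\varepsilon(1-\gamma)/2$ and $\tau=c\epsilon/|\mathcal A|$, and choose $p\ge2$ with $\gamma^p<\tau$. Let $\pi$ follow $\pi_B$ with probability $1-\epsilon$ and act uniformly otherwise. A $c$-permissive $\beta$ then gives every $c$-optimal action probability at least $\tau$, so Theorem 5.2 applies.

Coupled runs of $\pi$ and $\pi_B$ differ within $l+1$ steps with probability at most $(l+1)\epsilon$. Hence $|V^\pi-V^{\pi_B}|\le\epsilon/(1-\gamma)=\varepsilon/2$. Each time with $\delta^\pi>\varepsilon$ therefore contributes at least $(\varepsilon/2)^p$ to $\sum_t\delta^{\pi_B}(h_{<t})^p$. ∎

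**Proof of Theorem 5.4.** Observations are constant and rewards are binary. Write $\delta_b$ for the optimality gap of $\pi$ in environment $\nu_b$.

*Case $\gamma^p\ge\tau$.* For $m=1,2,\dots$ in turn, run $N_m=\lceil\tau^{-m}/m^2\rceil$ episodes of length $m+1$. An episode is *opened* if its first $m$ actions are all 1. In $\nu_b$, the last step of an opened episode pays 1 if its action is $b$. All other rewards are 0. Let $\beta$ play 1 with probability $\tau$ at every step. Since $\sum_mN_m\tau^m<\infty$, with some probability $\chi>0$ no episode is ever opened.

Consider the histories that are $l\le m$ steps into an episode of length $m+1$, with all $l$ actions equal to 1 and no earlier episode opened. They have the same probabilities in both environments, with total at least $\chi\tau^l$.

From such a history, the remaining actions of $\pi$ in the episode have the same law in both environments. Its two success probabilities therefore sum to at most 1. An optimal policy succeeds in this episode and all later ones, so $\delta_0+\delta_1\ge(1-\gamma)\gamma^{m-l}$. Consequently
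$$\sum_b\sum_t\mathbb E^\beta_{\nu_b}\big[\delta_b(h_{<t})^p\big]\ge\chi\Big(\frac{1-\gamma}2\Big)^p\sum_mN_m\sum_{l=0}^m\tau^l\gamma^{p(m-l)}.$$
The double sum is at least $\sum_mN_m(m+1)\tau^m=\infty$.

*Case $p<2$.* Let $\epsilon_t=1/(4\sqrt t\,\ln(t+2))$ and let $\beta$ be uniform. In $\nu_b$, the reward at time $t$ has mean $1/2+\epsilon_t$ for action $b$ and $1/2-\epsilon_t$ for the other action.

Let $P_0,P_1$ be the two laws of $h_{<t}$. Since $\sum_t\epsilon_t^2<\infty$,
$$\sum_h\sqrt{P_0(h)P_1(h)}\ge\chi:=\prod_{t\ge1}\sqrt{1-4\epsilon_t^2}>0.$$
By Cauchy–Schwarz, $\sum_h\min\{P_0(h),P_1(h)\}\ge\chi^2/2$. At every history $h_{<t}$ we have $\delta_0+\delta_1\ge2(1-\gamma)\epsilon_t$. The two totals therefore sum to at least $(\chi^2/2)(1-\gamma)^p\sum_t\epsilon_t^p=\infty$.

*Dependence on the prior.* For $b\in\{0,1\}^n$, let $\nu_b$ pay $\mathbb 1[a_t=b_t]$ at times $t\le n$ and 0 afterwards. Take the prior and $\beta$ to be uniform. For uniformly random $b$, the bit $b_t$ is independent of $h_{<t}$, so the expected gap at each $t\le n$ is at least $(1-\gamma)/2$. By Jensen's inequality, some environment has total at least $n((1-\gamma)/2)^p$, where $n=\log_2(1/w_i)$. ∎
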